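# The Complexity of Risk-averse Multi-stage Lot Sizing with Mean-CVaR on a Scenario Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Uncapacitated lot sizing on an explicit scenario tree is polynomially solvable when the expected cost is minimized. We determine what happens when the expectation is replaced by nested mean-CVaR. For a tree with $n$ nodes, we give an exact algorithm whose running time is $n^{O(\log n)}$ times a polynomial in the input length. For every fixed rational mean-CVaR other than the expectation, the logarithmic exponent is necessary under the Exponential Time Hypothesis, even with deterministic demands. Under that hypothesis, the problem is therefore neither polynomially solvable nor NP-hard. Without any hypothesis, tight linear formulations need $n^{\Omega(\log n)}$ inequalities in the worst case. With multiperiod, stagewise-sum or total-cost mean-CVaR in place of the nested measure, the problem is NP-hard. Finally, for the nested measure and arbitrary capacities, we compute lower and upper bounds with relative gap $\varepsilon$ in time polynomial in the input length and $1/\varepsilon$. The results assume nonnegative costs and integer production. The exact algorithm and its matching lower bound also hold for continuous production.

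**Keywords:** Stochastic programming; Lot sizing; Dynamic measures of risk; CVaR; Quasi-polynomial time; Extended formulations.

## 1 Introduction

Mixed-integer multi-stage stochastic programs are widely regarded as harder when the decision maker is risk averse. It is difficult to isolate this effect, because most such programs are already intractable under the expectation. The natural place to measure it is a problem whose risk-neutral version can be solved efficiently.

Uncapacitated lot sizing is the standard problem of this kind. Wagner and Whitin [1958] solve the deterministic version. Guan and Miller [2008] solve the risk-neutral version in time polynomial in the size of the scenario tree, and Guan [2011] treats backlogging and constant capacities. The problem is also a common test case for cutting planes and decomposition [Guan et al., 2006, Quezada et al., 2022]. With arbitrary capacities, even the deterministic version is NP-hard [Florian et al., 1980].

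Less is known under risk aversion. Ahmed et al. [2007] show that classical inventory policy structures survive under coherent risk measures, but their model does not allow arbitrary node-dependent setup costs. Mahmutoğulları et al. [2016] propose scenario grouping bounds for mixed-integer problems with four mean-CVaR objectives. They test the bounds on capacitated lot sizing with the nested objective, and compare them with a solver applied to the linearized model. Grouping is developed further by Bayraksan et al. [2024] and surveyed by Maggioni and Spinelli [2027]. To our knowledge, it has remained open whether nested risk aversion destroys the tractability of lot sizing, and whether a prescribed gap can be certified in polynomial time.

In this study, we answer both questions for the lot sizing model of Mahmutoğulları et al. [2016], which has nonnegative costs and integer production. Let $n$ be the number of nodes and $L$ the binary input length. The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\delta\nu})$ [Impagliazzo and Paturi, 2001].

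- The uncapacitated problem with nested mean-CVaR is solvable in time $L^{O(1)}n^{O(\log n)}$ (Theorem 1).
- Under ETH, it is not solvable in time $L^{o(\log L)}$ (Theorem 2).
- Unconditionally, its optimal setup rule can switch $n^{\Omega(\log n)}$ times as the inventory varies, and tight linear formulations can need $n^{\Omega(\log n)}$ inequalities (Theorem 3).
- Under each of the other three objectives of Mahmutoğulları et al. [2016], the uncapacitated problem is NP-hard (Theorem 4).
- With the nested objective and arbitrary capacities, a relative gap of $\varepsilon$ can be certified in time polynomial in $L$ and $1/\varepsilon$ (Theorem 5).

The negative results hold for every fixed rational mean-CVaR other than the expectation, however mild the risk aversion. They use large numbers and trees that branch unevenly. On complete $r$-ary trees, the algorithm of Theorem 1 is polynomial.

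The closest earlier phenomenon we know is the $n^{\Theta(\log n)}$ number of breakpoints of parametric shortest paths [Gusfield, 1980, Carstensen, 1983]. We borrow the encoding of truth assignments by residues from Stockmeyer and Meyer [1973], and the rounding of monotone value functions from Halman et al. [2014]. The main new ingredients are Proposition 2, which limits the interaction of setups with convex risk measures, and Proposition 5, which uses that interaction to do modular arithmetic on the inventory level.

Section 2 defines the problem. Section 3 proves the complexity bounds, Section 4 treats capacities, and Section 5 concludes.

## 2 Risk-averse Multi-stage Lot Sizing with Dynamic Mean-CVaR Objective

### 2.1 Scenario Trees and Mean-CVaR

The scenario tree has $n$ nodes, root $v_0$, and $N$ leaves, all at stage $T$. Node $v$ has parent $a(v)$ and children $C(v)$. The conditional probabilities $p_{vu}$, $u\in C(v)$, are positive rationals.

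The *Strahler number* $\sigma(v)$ is 1 at a leaf. At any other node it is the largest Strahler number of a child, plus one if at least two children attain that value. We write $\sigma=\sigma(v_0)$. A node with Strahler number $j$ has at least $2^{j-1}$ leaves in its subtree, so $\sigma\le 1+\log_2N$.

For rational $\lambda\in[0,1]$ and $\alpha\in[0,1)$, mean-CVaR is $\rho=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\alpha$. Let $\rho_v$ be this measure on the children of $v$, with $\rho_v=0$ at a leaf. If $Z_{u_1}\ge\dots\ge Z_{u_r}$ and $P_j=p_{vu_1}+\dots+p_{vu_j}$, then

$$\rho_v(Z)=\sum_{j=1}^r\big(g(P_j)-g(P_{j-1})\big)Z_{u_j},\qquad g(p)=(1-\lambda)p+\lambda\min\Big\{1,\frac p{1-\alpha}\Big\};\tag{1}$$

see Rockafellar and Uryasev [2002]. We use three properties.

(R1) $\rho_v$ is convex, monotone, translation equivariant and positively homogeneous.

(R2) $\rho_v$ is linear on the closure of each region of an arrangement of $m_v$ hyperplanes through the origin.

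(R3) $\rho_v(Z)\ge\mathbb E[Z]$.

The hyperplanes in (R2) are $Z_u=Z_{u'}$. Hence $m:=1+\sum_vm_v\le n^2$.

### 2.2 The Lot Sizing Problem

Node $v$ has nonnegative integer demand $d_v$ and capacity $M_v$. Its unit production, setup and holding costs $c_v,\beta_v,h_v$ are nonnegative rationals. A *plan* consists of production quantities $x_v$, setups $y_v$ and inventories $s_v$. The initial inventory is zero. The problem is

$$\begin{aligned}\text{minimize}\quad&\Theta_{v_0}\\ \text{subject to}\quad&\Theta_v=Z_v+\rho_v\big((\Theta_u)_{u\in C(v)}\big),\qquad Z_v=c_vx_v+\beta_vy_v+h_vs_v,\\ &s_{a(v)}+x_v=d_v+s_v,\qquad x_v\le M_vy_v,\\ &x_v,s_v\in\mathbb Z_+,\quad y_v\in\{0,1\}\qquad\text{for all }v.\end{aligned}\tag{2}$$

The *continuous version* allows $x_v,s_v\in\mathbb R_+$. By (R1), the objective is a monotone function of the total costs of the scenarios.

Let $D_v$ be the cumulative demand from the root through $v$, and assume $D=\max_vD_v\ge1$. Truncating cumulative production at $D$ increases no cost. We call the problem *uncapacitated* if $M_v=D$ for all $v$.

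Let $V_v(z)$ be the least value of $\Theta_v$ when cumulative production before $v$ is $z\in\{0,\dots,D\}$. Monotonicity gives

$$V_v(z)=\min_{z'}\Big\{\beta_v\mathbf 1[z'>z]+c_v(z'-z)+h_v(z'-D_v)+\rho_v\big((V_u(z'))_u\big)\Big\},\tag{3}$$

where $z'$ ranges over the integers with $\max\{z,D_v\}\le z'\le\min\{z+M_v,D\}$. Infeasible states have value $+\infty$, and so does $\rho_v$ if one of its arguments does.

Evaluating (3) directly takes pseudo-polynomial time. In the risk-neutral uncapacitated case, it suffices to produce up to cumulative demands [Guan and Miller, 2008]. This property fails under risk aversion.

**Example 1:** The root has no demand and no costs, and two equally likely children. One child has demand 0 and holding cost 1. The other has demand 2 and unit cost 1. All other costs are zero. Producing $z\in[0,2]$ at the root gives the objective value $1+(2g(1/2)-1)|z-1|$. If $\lambda,\alpha>0$, the unique optimum is $z=1$, which is not a cumulative demand.

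## 3 Bounds on the Complexity

Throughout this section the problem is uncapacitated. Sections 3.1 and 3.2 give the algorithm, Sections 3.3 and 3.4 give the lower bounds, and Section 3.5 considers other objectives.

### 3.1 Structure of the Value Functions

We first extend (3) to real arguments. Let $\Lambda=1+\sum_v(\beta_v+(c_v+h_v)D)$. For $z\in[0,D]$, define

$$G_v(z)=c_vz+h_v(z-D_v)_++\Lambda(D_v-z)_++\rho_v\big((H_u(z)-c_uz)_u\big),\tag{4}$$

$$H_v(z)=\min\Big\{G_v(z),\ \beta_v+\min_{z'\in\mathbb Z\cap[z,D]}G_v(z')\Big\}.\tag{5}$$

By induction from the leaves, $V_v(z)=H_v(z)-c_vz$ at every integer $z$. Indeed, an integer level $z'\ge D_v$ has the same cost as in (3), while an integer level below $D_v$ costs at least $\Lambda>V_v(z)$.

Piecewise linear functions are understood to be continuous. A *kink* is an interior point where the slope changes, and it is *convex* if the slope increases.

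In the next two propositions, $G$ is piecewise linear and $H$ is obtained from $G$ by (5) with some $\beta\ge0$. The connected components of $U=\{z:H(z)<G(z)\}$ are called *flats*.

**Proposition 1:** The function $H$ is piecewise linear and constant on each flat. Moreover:

(a) Every kink of $H$ is a kink of $G$ or an end point of a flat.

(b) Every convex kink of $H$ is a convex kink of $G$.

(c) The closed interval between two consecutive flats contains a convex kink of $G$.

(d) $H$ does not change if $z'$ in (5) is restricted to $D$ and the floors and ceilings of the kinks of $G$.

**Proof:** Let $\mu(z)$ be the inner minimum in (5). It is nondecreasing and constant on each interval $(j-1,j]$. If it jumps at an integer $j$, then $G(j)=\mu(j)<\mu(j+1)$. Thus $H=G$ at $j$ and immediately to its right. It follows that $H$ is continuous and piecewise linear, and that $U$ contains no jump point of $\mu$. Hence $H=\beta+\mu$ is constant on each flat, and (a) follows.

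A kink $z$ of $H$ lies outside $U$. Since $H\le G$ and $H(z)=G(z)$, the one-sided slopes satisfy $H'_+(z)\le G'_+(z)$ and $H'_-(z)\ge G'_-(z)$. This proves (b).

The slope of $G$ is negative just before the right end of a flat and positive just after the left end of the next flat. This proves (c).

For (d), take $z\in U$ and let $z'$ be the smallest minimizer in (5). Then $G(z')<G(z)$. If $z'$ is not one of the listed points, $G$ is affine on $[z'-1,z'+1]$, with nonnegative slope by optimality of $z'$. Therefore $G(\max\{z,z'-1\})\le G(z')$. This contradicts either the choice of $z'$ or $G(z')<G(z)$. □

Each of (4) and (5) can multiply the number of kinks, so counting stage by stage gives a bound exponential in $T$. We introduce a quantity that grows only additively.

Fix a closed interval $J\subseteq[0,D]$. Call $K\subseteq J\times\mathbb R$ *admissible* if it is closed and convex, and $(z,w)\in K$ implies $(z,w')\in K$ for all $w'\le w$. Let $\chi_J(f)$ be the largest number of connected components of

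$$A_f=\{z\in J:(z,f(z))\in K\}$$

over all admissible $K$. An affine function has $\chi_J=1$.

**Proposition 2:**

(a) If $\Phi:J\times\mathbb R\to\mathbb R$ is continuous, convex and nondecreasing in its second argument, then $\chi_J\big(\Phi(\cdot,f(\cdot))\big)\le\chi_J(f)$.

(b) $\chi_J(H)\le\chi_J(G)+3$.

**Proof:** If $K$ is admissible, so is $\{(z,w):(z,\Phi(z,w))\in K\}$. This proves (a).

For (b), fix an admissible $K$. Since $H\le G$, we have $A_G\subseteq A_H$. At most $\chi_J(G)$ components of $A_H$ therefore meet $A_G$. Call the remaining components *new*.

A new component lies in $U$, hence in a single flat $F$, of height $w$ say. The slice $K(w)=\{z:(z,w)\in K\}$ is an interval. So the component equals $K(w)\cap F$, and each flat contains at most one new component.

At most two flats contain an end point of $J$. Let $F$ be any other flat that contains a new component. It is an open interval whose end points lie in $J$, and $H=w$ at both. Neither end point belongs to $K(w)$, since it would then belong to the new component. Thus $\emptyset\ne K(w)\subseteq F$.

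The slices of $K$ are nested, so two nonempty slices cannot lie in different flats. Hence there is at most one such $F$, and there are at most three new components. □

**Proposition 3:** The functions $G_v$ and $H_v$ each have at most $(36\,nmT^2)^{\sigma(v)}$ linear pieces.

**Proof:** We use induction on $\sigma(v)$, and put $B=(36\,nmT^2)^{\sigma(v)-1}$. Form a path $v=v_1,\dots,v_\tau$ to a leaf by always choosing a child of largest Strahler number. Every other child $u$ of a path node has $\sigma(u)<\sigma(v)$, so $H_u$ has at most $B$ pieces. There are no such children when $\sigma(v)=1$.

Cut $[0,D]$ at the kinks of all these $H_u$ and at the points $D_{v_i}$. This gives at most $2nB$ closed intervals. Fix one of them, $J$. On $J$, the function $G_{v_\tau}$ is affine, and for $i<\tau$,

$$G_{v_i}(z)=\Phi_i\big(z,H_{v_{i+1}}(z)\big).$$

Here $\Phi_i(z,w)$ is an affine function of $z$ plus $\rho_{v_i}(A_i(z,w))$. The map $A_i$ is affine, and $w$ enters only through its coordinate $w-c_{v_{i+1}}z$. By (R1), Proposition 2(a) applies to $\Phi_i$. Applying both parts of Proposition 2 along the path gives

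$$\chi_J(H_{v_{i+1}})\le1+3(T-1)\le3T.\tag{6}$$

We now count kinks in the interior of $J$. Each hyperplane in (R2) bounds a closed half-space whose preimage under $A_i$ has the form $\{(z,w):\gamma w\le\ell(z)\}$, with $\gamma\ge0$ and $\ell$ affine. This set is admissible. By (6), the set of $z\in J$ for which $(z,H_{v_{i+1}}(z))$ belongs to it has at most $6T$ boundary points.

Exclude these points, at most $6Tm_{v_i}$ in total. Near any other point, the argument of $\rho_{v_i}$ stays in the closure of one region. There $G_{v_i}$ is an affine function plus a nonnegative multiple of $H_{v_{i+1}}$. Thus step (4) increases both the number of kinks and the number of convex kinks by at most $6Tm_{v_i}$.

Step (5) creates no convex kinks, by Proposition 1(b). So every $G_{v_i}$ has at most $6T(m-1)$ convex kinks in the interior of $J$. By Proposition 1(c), at most $6Tm$ flats of $H_{v_i}$ meet $J$. By Proposition 1(a), step (5) therefore adds at most $12Tm$ kinks.

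Along the whole path, at most $6T(m-1)+12T^2m<18T^2m$ kinks arise in $J$. Multiplying by the $2nB$ intervals completes the induction. □

### 3.2 Upper Bound for the Optimization Problem

**Theorem 1:** The uncapacitated problem (2), with integer or continuous production, can be solved exactly in time $L^{O(1)}n^{O(\sigma)}$, and hence in time $L^{O(1)}n^{O(\log n)}$.

**Proof:** For integer production, compute explicit descriptions of $G_v$ and $H_v$ from the leaves to the root. To obtain $G_v$, subdivide at $D_v$, at the kinks of the children and at the crossings of the hyperplanes in (R2), and then use (1). To obtain $H_v$, use Proposition 1(d). Both steps are polynomial in the sizes of the descriptions. By Proposition 3, each description has at most $(36n^5)^\sigma$ pieces. A forward pass through the minimizers of (5) recovers an optimal plan.

It remains to bound the numbers. Scale the costs to integers. The weights in (1) at a node have a common denominator of polynomial length. Let $\Delta_v$ be the product of these denominators over the subtree of $v$. By induction, all slopes and intercepts of $G_v$ and $H_v$ are multiples of $1/\Delta_v$. This uses the fact that a flat has height $\beta_v+G_v(z')$ with $z'$ an integer. The slopes are at most $n(2\max c+\max h+\Lambda)$ in absolute value, and $0\le H_v(0)\le G_v(0)\le\Lambda(D+1)$. Hence all coefficients, and all kinks, have polynomial length.

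For continuous production, fixing the setups leaves a linear program of polynomial size, by the usual linearization of CVaR. There is therefore a computable $\delta=2^{-L^{O(1)}}$ such that the optimal values of any two feasible setup vectors are equal or differ by more than $\delta$.

Choose an integer $Q>\sum_v(c_v+h_v)/\delta$ of polynomial length. Rounding all cumulative production levels up to multiples of $1/Q$ preserves feasibility, needs no new setup, and adds less than $\delta$ to each scenario cost. So an optimal plan on this grid has an optimal setup vector. After scaling, the grid problem is an integer instance on the same tree. We solve it, and then solve one linear program. □

On a complete $r$-ary tree with $r\ge2$, the algorithm is polynomial. If the children of $v$ have at most $B$ pieces each, counting their kinks and pairwise crossings shows that $G_v$ has at most $r^2B$ pieces. By Proposition 1, $H_v$ then has at most $3r^2B$. No function has more than $6(3r^2)^{T-1}\le6N^4$ pieces.

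### 3.3 Encoding Functions of the Inventory Level

Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$. Constants below may depend on them. Let $p=1/2$ if $\lambda<1$, and $p=(1-\alpha)/2$ otherwise. For two outcomes with probabilities $p$ and $1-p$, formula (1) reads

$$\rho(w_1,w_2)=(1-q)w_1+qw_2+\theta(w_2-w_1)_+,\tag{7}$$

where $q=1-g(p)\in(0,1)$ and $\theta=g(p)+g(1-p)-1>0$. Put $\kappa=1+\theta/q>1$.

Fix an integer $R\ge1$ and let $I=\{0,\dots,R\}$. A *gadget* is a rooted tree in which each node carries a function, formed in one of three ways:

- A *leaf* carries $\eta+c(R-z)$.
- A *branch node* has two children with functions $f_1,f_2$, and carries $\rho(f_1(z),f_2(z))$.
- A *setup node* has one child with function $f_1$, and carries
$$\min\Big\{f_1(z),\ \beta+\min_{z'\ge z}\big[c(z'-z)+f_1(z')\big]\Big\}.$$

The parameters are rational, with $\beta\ge0$ and $\eta,c$ of either sign. We write $f^{\mathbb Z}$ for the root function when $z,z'$ range over $I$, and $f^{\mathbb R}$ when they range over $[0,R]$. Clearly $f^{\mathbb R}\le f^{\mathbb Z}$ on $I$.

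For $f:I\to\mathbb Q$, let $\bar f$ be its linear interpolant. A gadget *realizes* $f$ if $f^{\mathbb Z}\le f$ and $f^{\mathbb R}\ge\bar f$. In that case both functions equal $f$ on $I$.

We use three operations on gadgets.

(G1) *Scale by a positive number and add an affine function.* Scaling all parameters scales the functions. Adding $\eta_0$ to every $\eta$ and $c_0$ to every $c$ adds $\eta_0+c_0(R-z)$ at every node. The tree does not change.

(G2) *Add two gadgets.* Scale them by $1/(1-q)$ and $1/q$. Add a constant to the first so that it dominates the second on $I$. Join them by a branch node, called a *sum node*, and remove the resulting constant by (G1). By (7), $f^{\mathbb Z}=f_1^{\mathbb Z}+f_2^{\mathbb Z}$ and $f^{\mathbb R}\ge f_1^{\mathbb R}+f_2^{\mathbb R}$.

(G3) *Apply the increasing map $w\mapsto w+(\kappa-1)(w-w_0)_+$.* This map equals $(\rho(w_0,w)-(1-q)w_0)/q$. It costs one branch node and one constant leaf.

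**Proposition 4:** A gadget with $S$ nodes can be converted in polynomial time into an uncapacitated instance with $O(S^2)$ nodes and the same Strahler number. Every node has at most two children, and the demands and holding costs are deterministic. For $z\le R$, the value function at each gadget node is its function $f^{\mathbb Z}$ plus one known affine function, the same for all nodes. The same holds for continuous production with $f^{\mathbb R}$.

**Proof:** Use (G1) to make all parameters nonnegative. Let the deepest leaf be at stage $T-1$, and extend every leaf to a path ending at stage $T$.

The demand is $R$ at stage $T-1$, one at stage $T$, and zero earlier. The holding cost is $\max\eta$ at stage $T-1$ and zero elsewhere. On the path of a leaf $(\eta,c)$, the last two nodes have no setup cost and have unit costs $c$ and $\eta$, respectively. Setup nodes keep their costs $(\beta,c)$.

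All other nodes receive zero unit cost and a setup cost greater than the maximum of $\eta+cR$ over the leaves. Setting up there is strictly worse than waiting until stage $T-1$. Branch nodes use the probabilities $p$ and $1-p$.

Consider a plan that starts from a level $z\le R$. Truncate its cumulative production at $R$ through stage $T-1$, and produce one unit at stage $T$, keeping all earlier setup variables. If a scenario held $s$ units at the end of stage $T-1$, this saves $s\max\eta$ in holding cost and adds at most $s\max\eta$ at stage $T$. So no scenario cost increases. For the truncated plans, dynamic programming is exactly the recursion that defines the gadget. □

The next proposition is the main step of the lower bounds. Risk aversion supplies a convex function of a residue, and setups supply a concave one. Their sum can be made arbitrary, at the price of two copies of the earlier construction.

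**Proposition 5:** Let $Q\ge2$ divide $R+1$, and put $e(z)=z\bmod Q$. Suppose that $e$ and $-e$ are realized by gadgets with at most $S$ nodes and Strahler number at most $\sigma_0$, where $\sigma_0\ge2$. Let $F:\{0,\dots,Q-1\}\to\mathbb Z$ have an interpolant with $\ell$ kinks. Then $F\circ e$ is realized by a gadget with at most $2S+3\ell+2$ nodes and Strahler number at most $\sigma_0+1$.

**Proof:** By (G1), assume $F(0)=0$. Let $A\ge1$ be an integer bound on the absolute slopes of $\bar F$.

Define a piecewise linear $\psi$ on $[0,Q-1]$ with $\psi(0)=0$ and initial slope $A+2A/(\kappa-1)$. Its slope is multiplied by $\kappa$ at each kink of $\bar F$. Every slope of $\psi$ is at least $A$, and every slope increase is at least $2A$. Hence $\bar F-\psi$ is concave and nonincreasing, and

$$\phi(t)=(\bar F-\psi)(Q-1-t)-(\bar F-\psi)(Q-1)$$

is concave and nondecreasing, with $\phi(0)=0$. Write $\phi(t)=\min_j(\beta_j+c_jt)$ using at most $\ell+1$ lines. All $\beta_j$ and $c_j$ are nonnegative. With $\phi^*=\phi(Q-1)$, we have

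$$\psi(t)+\phi(Q-1-t)=\bar F(t)+\phi^*.\tag{8}$$

*The convex part.* Scale the gadget for $e$ by the initial slope of $\psi$. Apply (G3) with $w_0=\psi(t)$ for each kink $t$ of $\bar F$, in increasing order. This adds $2\ell$ nodes, keeps the Strahler number at most $\sigma_0$, and gives

$$f_1^{\mathbb Z}=\psi\circ e,\qquad f_1^{\mathbb R}\ge\psi\circ\bar e.$$

*The concave part.* Let $r=Q-1-e$. Since $Q$ divides $R+1$, the point $z+r(z)$ lies in $I$ and is a zero of $r$. Let $\Gamma$ be the sum of the largest slopes of $\psi$ and $\phi$. Obtain a gadget for $\Gamma r$ from that for $-e$, and place above it a chain of setup nodes with parameters $(\beta_j,c_j)$. Producing $r(z)$ units at the best of these nodes shows that $f_2^{\mathbb Z}\le\phi\circ r$.

For a lower bound, suppose that the chain moves a real level $z$ to $z'\ge z$. If no setup is used, the cost is at least $\Gamma\bar r(z)$. Otherwise, let $j$ be a used node with smallest $c_j$. Since $\Gamma\ge c_j$, the cost is at least

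$$\beta_j+c_j(z'-z)+\Gamma\bar r(z')\ \ge\ \beta_j+c_j\big(z'+\bar r(z')-z\big).\tag{9}$$

The function $z+\bar r(z)$ is nondecreasing. Both cases therefore give $f_2^{\mathbb R}\ge\phi\circ\bar r$.

Between two periods we need a stronger bound. Let $z=iQ-1+t$ with $0<t<1$, so that $\bar r(z)=(Q-1)t$. If $z'\le iQ$, the cost is at least $\Gamma\bar r(z')\ge\Gamma(Q-1)t$. If $z'>iQ$, then $z'+\bar r(z')-z\ge Q-1$, and (9) is at least $\phi^*$. Thus

$$f_2^{\mathbb R}(z)\ge\min\{\Gamma(Q-1)t,\ \phi^*\}.\tag{10}$$

*The sum.* Add the two gadgets by (G2). We claim that the result realizes $F\circ e+\phi^*$. Equation (8) gives the required upper bound on $I$, and the required lower bound on each interval $[iQ,iQ+Q-1]$.

At $z=iQ-1+t$, the interpolant of $F\circ e+\phi^*$ equals

$$(1-t)F(Q-1)+\phi^*=(1-t)\psi(Q-1)+t\phi^*,$$

and $\bar e(z)=(Q-1)(1-t)$. The choices of $A$ and $\Gamma$ give

$$\psi(\bar e(z))+\phi^*\ge(1-t)F(Q-1)+\phi^*,$$

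$$\psi(\bar e(z))+\Gamma(Q-1)t\ge\psi(Q-1)+t\phi^*.$$

Together with (10), these inequalities prove the claim. Finally, subtract $\phi^*$. The gadget has at most $(S+2\ell)+(S+\ell+1)+1$ nodes, and only the last sum node can raise the Strahler number above $\sigma_0$. □

This construction uses $O(\ell+1)$ operations, whose parameters have $O(\ell+\log(AQ))$ bits.

We now store a truth assignment in the inventory level. Given integers $k,b\ge1$, use Bertrand's postulate to choose primes $Q_i\in(2^{b+i-1},2^{b+i}]$ for $i=1,\dots,k$. Put $R+1=\prod_iQ_i$. For $z\in I$, let $\xi(z)\in\{0,1\}^{kb}$ list the $b$ lowest binary digits of each residue $(z+1)\bmod Q_i$. By the Chinese remainder theorem, $\xi$ is onto. Also, $\xi(R)=0$.

**Proposition 6:** Let $f:I\to\{-1,0,1\}$ be a function of at most three coordinates of $\xi(z)$. A gadget that realizes $f$ and has Strahler number at most $k+2$ can be constructed in time $2^{O(k+b)}$.

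**Proof:** For $Q=R+1$, the functions $\pm(z\bmod Q)=\pm z$ are realized by leaves. Suppose that $\pm(z\bmod Q)$ have been realized, and that $Q'=Q/Q_i\ge2$ is an integer. On $\{0,\dots,Q-1\}$, the functions $\pm(t\bmod Q')$ have at most $2Q_i$ kinks. Proposition 5 therefore realizes $\pm(z\bmod Q')$.

Remove the primes one at a time, retaining between one and three of them whose residues determine $f$. This takes at most $k-1$ steps. Each step changes the size bound from $S$ to $2S+6\cdot2^{b+k}+2$. At the end, $Q\le2^{3(b+k)}$, and $f$ is a function of $z\bmod Q$ with fewer than $Q$ kinks. One more application of Proposition 5 realizes it.

Starting from $\sigma_0=2$, the Strahler number is at most $k+2$. The number of nodes is $2^{O(k+b)}$. Each parameter undergoes $2^{O(k+b)}$ affine changes with coefficients of $2^{O(k+b)}$ bits, which gives the time bound. □

### 3.4 Lower Bounds for the Optimization Problem

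**Theorem 2:** Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$, and assume ETH. The uncapacitated problem (2), with integer or continuous production, cannot be solved in time $L^{o(\log L)}$. Nor can it be solved in time $\Psi(\sigma)L^{o(\sigma)}$ for any function $\Psi$. This holds even if demands and holding costs are deterministic and every node has at most two children.

**Proof:** Take a 3-CNF formula with $\nu\le kb$ variables. After removing repetitions it has $O(\nu^3)$ clauses. For each clause, use Proposition 6 to realize the indicator that $\xi(z)$ violates it. Add these gadgets one at a time by (G2). The Strahler number stays at most $k+3$.

Place a setup node with $\beta=c=0$ on top. A linear interpolant attains its minimum at an integer. Hence $f^{\mathbb Z}(0)$ and $f^{\mathbb R}(0)$ both equal the least number of clauses violated by an assignment. Proposition 4 gives an instance whose optimal value is this number plus a known constant. The instance has length $L\le2^{O(k+b)}$ and is built in time $2^{O(k+b)}$.

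With $k=b=\lceil\sqrt\nu\rceil$, an algorithm running in time $L^{o(\log L)}$ would decide satisfiability in time $2^{o(\nu)}$.

For the second claim, fix $k$ and take $b=\lceil\nu/k\rceil$. The assumed algorithm would decide satisfiability in time $O(2^{\delta_k\nu})$, where $\delta_k\to0$ as $k\to\infty$. Both conclusions contradict ETH. □

**Corollary 1:** Under the assumptions of Theorem 2, the decision version of the uncapacitated problem is neither in P nor NP-hard.

**Proof:** The reduction above only compares the optimal value with a threshold, which gives the first claim. If the problem were NP-hard, Theorem 1 would solve 3-SAT in time $2^{O(\log^2\nu)}$. □

The same construction gives bounds that need no complexity assumption. Let

$$\mathcal P=\operatorname{conv}\{(y,t):\text{some feasible plan with setup vector }y\text{ has }\Theta_{v_0}\le t\}.$$

A *tight linear formulation* is a polyhedron that maps affinely onto $\mathcal P$. For example, linearize CVaR in (2), add a variable $t$ bounding the objective, and take the convex hull of the mixed-integer solutions.

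We use the following result of Kaibel and Weltge [2015], which sharpens Fiorini et al. [2015]. Every polyhedron that maps affinely onto the correlation polytope $\operatorname{conv}\{(\xi_i\xi_j)_{i\le j}:\xi\in\{0,1\}^\nu\}$ needs at least $1.5^\nu$ inequalities.

**Theorem 3:** Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$. For every $k\ge1$ and each property below, there is an uncapacitated instance of (2) with $n\le2^{O(k)}$ nodes that has the property.

(a) For initial inventories $z=0,\dots,2^{k^2+1}-1$, the optimal setup decision at the root is unique, and it is to set up exactly when $z$ is even.

(b) Every tight linear formulation has at least $1.5^{k^2}$ inequalities.

The number of switches in (a) and the number of inequalities in (b) are thus $n^{\Omega(\log n)}$.

**Proof:** Suppose that $f:I\to\{0,1\}$ is realized and $f(R)=0$. Place a *marked* setup node with $\beta=1$ and $c=0$ above a gadget for $2f$. Without a setup its best cost is $2f(z)$, and with a setup its best cost is 1. So the marked node carries $f$ on $I$, and its unique optimal setup decision is $y=f(z)$. Neither (G1) nor the conversion in Proposition 4 changes this comparison.

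For (a), take $R+1=2^{k^2+1}$. Apply Proposition 5 in $k$ rounds, dividing $Q$ by $2^k$ in each. This realizes $\pm(z\bmod2)$ with $2^{O(k)}$ nodes. Use a marked node for $f(z)=1-(z\bmod2)$ as the root.

For (b), take $b=k$ and put $f_{ij}(z)=\xi_i(z)\xi_j(z)$ for $1\le i\le j\le k^2$. By Proposition 6, we can build a marked node $v_{ij}$ carrying $f_{ij}$, and a separate gadget for $-f_{ij}$. Add all these gadgets by (G2). Their sum is zero on $I$. Put a setup node with $\beta=c=0$ on top and apply Proposition 4.

Every $z\in I$ is an optimal production quantity at the root. Hence each vector $(\xi_i\xi_j)_{i\le j}$ occurs as the vector of marked setups of an optimal plan.

Conversely, take an optimal plan and truncate it as in Proposition 4. This preserves optimality and the marked setups. Let $z$ be its root production. At the child $v$ of the root, $\Theta_v=V_v(z)$. Whenever this equality holds at a sum node $v$ with children $u,u'$, no setup occurs at $v$, and

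$$V_v(z)=\rho(\Theta_u,\Theta_{u'})\ge(1-q)\Theta_u+q\Theta_{u'}\ge(1-q)V_u(z)+qV_{u'}(z)=V_v(z).$$

Since $0<q<1$, the equality passes to both children. The plan is therefore optimal at every marked node, and $y_{v_{ij}}=f_{ij}(z)$.

Thus the face of $\mathcal P$ on which $t$ is minimal projects onto the correlation polytope with $\nu=k^2$. Restricting a formulation to this face adds only an equation, so the cited bound applies. □

### 3.5 Extension to Other Measures of Risk

The lower bounds in Theorems 2 and 3 use mean-CVaR only through (R1) and (7). Every coherent risk measure on two outcomes has the form $\max_{t\in[q_-,q_+]}\{(1-t)w_1+tw_2\}$. Suppose that this interval has rational end points and is neither a single point nor $[0,1]$. After exchanging the outcomes if necessary, (7) holds with $q=q_-$ and $\theta=q_+-q_-$. Both theorems therefore hold for the nested version of every such measure. Mean semi-deviation with a rational weight in $(0,1]$ is an example.

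The way risk is combined over time does matter. Let $Z_t$ be the random cost at stage $t$. With equal stage weights, normalized to one, the other three objectives considered by Mahmutoğulları et al. [2016] are

$$\varrho^{\rm sum}=Z_1+\sum_{t=2}^T\rho(Z_t),\qquad\varrho^{\rm mult}=Z_1+\sum_{t=2}^T\mathbb E\big[\rho(Z_t\mid\mathscr F_{t-1})\big],\qquad\varrho^{\rm tot}=\rho\Big(\sum_{t=1}^TZ_t\Big),$$

where $\mathscr F_t$ is the information available at stage $t$.

**Theorem 4:** Fix rational $\lambda\in(0,1]$ and $\alpha\in(0,1)$. Uncapacitated lot sizing with integer production is NP-hard under each of these three objectives.

**Proof:** We reduce from Subset Sum, with positive integers $a_1,\dots,a_k$ and target $B$. A cost is *prohibitive* if any plan that incurs it exceeds the decision threshold. By (R3) and integrality, such costs can be chosen with polynomial length. The root always has a prohibitive setup cost. Unspecified demands and costs are zero, and short scenarios are padded with such nodes.

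*The objective $\varrho^{\rm sum}$.* The root branches into two paths of $k$ nodes, with probabilities $p$ and $1-p$. Node $i$ of the first path has demand 1, unit cost $a_i$ and a prohibitive holding cost. Its cost is thus forced to be $a_i$.

Fix a rational $c\in(1/\kappa,1)$. Node $i$ of the second path has unit cost $c$ and setup cost $(1-c)a_i$. The last node of this path has demand $B$. If node $i$ produces $x_i$ at cost $w_i$, then by (7) the objective is

$$(1-q)\sum_ia_i+q\sum_i\big[w_i+(\kappa-1)(w_i-a_i)_+\big].\tag{11}$$

Without a setup, the bracket and $x_i$ are both zero. With a setup, the bracket equals

$$x_i+(1-c)(a_i-x_i)_++(\kappa c-1)(x_i-a_i)_+.$$

Feasibility requires $\sum_ix_i\ge B$. Hence (11) can be at most $(1-q)\sum_ia_i+qB$ exactly when a subset sums to $B$.

*The objective $\varrho^{\rm mult}$.* Keep the second path and delete the first. Give node $i$ of the remaining path a sibling with conditional probability $p$, setup cost $a_i$ and integer demand $d$. Divide the costs at both siblings by $(1-p)^{i-1}$, the probability of their parent.

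Choose $d$ so that $qcd$ exceeds the preceding threshold. The objective is at least $qc\sum_ix_i$. So a plan within the threshold produces less than $d$ on the path, and must set up at every sibling. Its objective is again (11).

*The objective $\varrho^{\rm tot}$.* One child of the root has demand 1 and unit cost $B$, and forms the *reference* scenario. The other child starts the *main* scenario $v_1,v_1',\dots,v_k,v_k'$.

Node $v_i$ has setup cost $a_i$ and two children, $v_i'$ and $u_i$. Both children have demand 1 and prohibitive holding costs. Production is free at $v_i'$ and has unit cost $b_i$ at $u_i$. Node $u_i$ is followed by a node with demand 1 and unit cost $K=B+\sum_ja_j$. This forms *side* scenario $i$. The main, reference and side scenarios have probabilities $\alpha$, $(1-\alpha)/2$ and $(1-\alpha)/(2k)$ each.

Each $v_i$ produces zero or one unit. Let $X$ be the set of indices at which it produces, and let $W=\sum_{i\in X}a_i$. After removing needless setups and production, the main scenario costs $W$, the reference scenario costs $B$, and side scenario $i$ costs

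$$K+\sum_{j\in X,\,j\le i}a_j+b_i\mathbf 1[i\notin X].$$

The side scenarios are the most expensive, and each has weight $\omega=g((1-\alpha)/(2k))$ in (1). The main scenario has weight $w_-=(1-\lambda)\alpha$ when $W\le B$. Otherwise its weight is

$$w_+=g\big((1+\alpha)/2\big)-g\big((1-\alpha)/2\big)>w_-.$$

Put $w=(w_-+w_+)/2$ and $b_i=(k-i+1+w/\omega)a_i$. The side scenarios then contribute a constant minus $wW$. The whole objective equals a computable constant plus $\tfrac12(w_+-w_-)|W-B|$. This constant is attained exactly when a subset sums to $B$. □

Under ETH, the nested measure is therefore the only one of the four objectives for which uncapacitated lot sizing is not NP-hard.

## 4 Bounds with a Guaranteed Gap for the Capacitated Problem

We return to problem (2) with arbitrary capacities. Its value functions need not be convex or monotone. We show that rounding the holding costs makes them monotone on each of polynomially many intervals. The rounding technique of Halman et al. [2014] can then be used on each interval.

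**Theorem 5:** Given a feasible instance of (2) with integer production and a rational $\varepsilon\in(0,1)$, one can compute a lower bound $LB$ on the optimal value and a feasible plan of value $UB$ such that $UB-LB\le\varepsilon\,UB$. The running time is polynomial in $L$ and $1/\varepsilon$.

**Proof:** Scale the costs to integers. Let $\delta=2^{-j}$ be the largest power of two not exceeding $\varepsilon/(T+1)$. Let $\langle t\rangle$ be $t$ truncated to its $j+1$ leading binary digits, with $\langle0\rangle=0$ and $\langle\infty\rangle=\infty$. This map is nondecreasing and satisfies $(1-\delta)t\le\langle t\rangle\le t$. With $z'$ ranging as in (3), define

$$W_v(z)=\Big\langle\min_{z'}\Big\{\beta_v\mathbf 1[z'>z]+c_v(z'-z)+h_v\langle z'-D_v\rangle+\rho_v\big((W_u(z'))_u\big)\Big\}\Big\rangle.\tag{12}$$

*The gap.* By monotonicity, $W_v\le V_v$. So $LB=W_{v_0}(0)$ is a lower bound. Follow the minimizers of (12) to obtain a feasible plan. By (R1) and backward induction, if this plan reaches a stage-$t$ node $v$ with level $z$, then

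$$W_v(z)\ge(1-\delta)^{T-t+2}\,\Theta_v.$$

Hence $LB\ge(1-\delta)^{T+1}UB\ge(1-\varepsilon)UB$.

*Piecewise monotonicity.* Partition $\{0,\dots,D\}$ into maximal intervals, called cells, on which $\langle(z-D_v)_+\rangle$ is constant for every $v$. There are $O(n\delta^{-1}\log(2D))$ cells.

We claim that $W_v$ is nonincreasing on each cell, and use induction from the leaves. Let $z<\tilde z$ lie in one cell, with $W_v(z)$ finite, and let $z'$ be a minimizer for $z$. The choice $\max\{z',\tilde z\}$ is feasible for $\tilde z$ and requires no more production. If $z'\ge\tilde z$, the last two terms of (12) are unchanged. Otherwise $z'$ lies in the same cell as $\tilde z$. The rounded holding cost is then unchanged, and $W_u(\tilde z)\le W_u(z')$ for every child $u$. This proves the claim.

*Running time.* Let $p_{\min}$ be the smallest conditional probability. By (R3) and induction, every positive finite value of $W_v$ lies in $[(p_{\min}/2)^T,\Lambda]$. So $W_v$ takes polynomially many values, each of polynomial length. By the claim, it is a step function with polynomially many steps.

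Suppose that the steps of all children of $v$ are known. The last two terms in (12) form a step function of $z'$ with polynomially many steps, and the first two terms are nondecreasing in $z'$. The minimum is therefore attained at the smallest feasible $z'$ or at the first point of a step. Thus $W_v(z)$ can be evaluated in polynomial time. Binary search within each cell then finds all steps of $W_v$. □

## 5 Conclusion

Nested mean-CVaR changes the complexity of uncapacitated lot sizing on a scenario tree. The problem can be solved in quasi-polynomial time, and under ETH the exponent is optimal up to a constant factor for every fixed rational mean-CVaR other than the expectation. The exponent is governed by the Strahler number of the tree. Tight linear formulations of polynomial size do not exist in general. Nevertheless, with integer production, any prescribed relative gap can be certified in fully polynomial time, even with capacities.

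These are worst-case results, and we have not tested the algorithms numerically. Two questions remain open here: the best constant in the exponent, and whether the problem with a common capacity at all nodes is still solvable in quasi-polynomial time.
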